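\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eb}{\varepsilon^{*}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\imp}{imp}

\title{Polynomial-Time Clustering Approximates\\ the Worst-Case Bayes Error of Bounded-Covariance Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Often all that is known about a class is a bound on its variance. The best guarantees for clustering $K$ such classes require every two means to be about $\sqrt K$ standard deviations apart. This is necessary when the means form a simplex, but other arrangements admit accurate classifiers at much smaller distances. Can an efficient algorithm without labels match these classifiers? We show that it can, for every arrangement of the means. Our benchmark is the largest Bayes error consistent with the means, weights and variance bounds, which no algorithm can beat. First, we show that a semidefinite relaxation over triples of points inherits this error bound. Second, we turn the relaxation into a polynomial-time algorithm whose error is at most an absolute constant times the benchmark. The result covers classes of equal size with unknown variances, and classes of unknown sizes whose variance bound is a known non-increasing function of the size. For unrestricted sizes and variances, where the clustering is not identifiable, we compute a refinement with nearly the same error.
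\end{abstract}

\section{Introduction}

Mixtures with bounded covariance are a standard model for clustering heavy-tailed data. Class $k\in\{1,\dots,K\}$ has mean $\mu_k$ and standard deviation at most $\sigma_k$ in every direction. We call $\sigma_k$ its \emph{spread}. A series of papers \citep{KK10,AS12,DKKLT22,DKLP25} has reduced the separation that efficient algorithms need. For equal weights, the state of the art is
\begin{align}\label{eq:sep}
\|\mu_k-\mu_{k'}\|\ \ge\ c\sqrt K\,(\sigma_k+\sigma_{k'})\qquad\text{for all }k\ne k',
\end{align}
with $c$ a large constant \citep{DKLP25}. The factor $\sqrt K$ is optimal for the least favorable arrangement of the means. For other arrangements, such as means on a line, a classifier that knows the means needs no such factor.

Spreads also govern supervised learning from long-tailed data. \citet{HS25} bound the feature spread of a class with $n_k$ training samples by roughly $n_k^{-1/2}$. They then place each pairwise decision boundary in the ratio of the two spreads, which explains multiplicative logit adjustment (MLA). In their analysis, class size predicts spread, with rarer classes being wider. In general, a classifier built from spread bounds is accurate on \emph{every} distribution that obeys those bounds, including distributions that we construct ourselves. We ask a related question about learning without labels.
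\begin{quote}
If the means and spreads guarantee that an accurate classifier exists, can the classes be recovered from unlabeled data in polynomial time?
\end{quote}

\paragraph{Contribution} We answer this question affirmatively for equal class sizes and for spreads that are known to decrease with size. No separation is assumed.
\begin{itemize}
\item We give a deterministic polynomial-time algorithm with error $\cO(\eb+\eta)$, where $\eb$ is the worst-case Bayes error and $\eta$ is the fraction of arbitrary outliers. The constant is absolute. A matching lower bound of $\eb$ holds for every arrangement of the means (Section~\ref{sec:opt}).
\item For unknown, unrestricted sizes and spreads, we compute $\cO(K\delta^{-1}\log(1/\delta))$ parts that can be merged into the classes with error $\cO(\eb\log(1/\delta)+\delta+\eta)$. Neither bound depends on the smallest class (Section~\ref{sec:ref}).
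\item We show that Eq.\,(\ref{eq:sep}) implies $\eb\le c^{-2}$ (Section~\ref{sec:disc}). We also give mixtures that our algorithm clusters although every pair violates Eq.\,(\ref{eq:sep}) and assignment to the nearest \emph{true} mean fails (Section~\ref{sec:ex}).
\end{itemize}

\section{Related Work}

\paragraph{Clustering with Bounded Covariance}
\citet{KK10} measure noise by the spectral norm $S$ of the matrix of deviations from the class means. \citet{AS12} improve their separation to Eq.\,(\ref{eq:sep}) with $\sigma_k=S/\sqrt{n_k}$, and ask whether each class can be charged only for its own noise. \citet{DKKLT22} treat a common spread, and \citet{BKK22} treat individual spreads under a larger separation and an additional assumption.

The closest work is \citet{DKLP25}. They cluster nearly uniform mixtures under Eq.\,(\ref{eq:sep}). For general weights they show that the clustering is not identifiable, and they compute a refinement when $\sqrt K$ is replaced by $w_{\min}^{-1/2}$, where $w_{\min}$ is the smallest weight. We follow them in using refinements and in visiting spreads in increasing order. Smaller separations are known to suffice under bounds on higher moments \citep{HL18,KSS18}, which we do not assume.

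\paragraph{Classification from Spread Bounds}
Worst-case classification given two moments was studied for two classes by \citet{LEBJ02}, and the Bayes error given moments by \citet{FG12}. \citet{GGH22} bound few-shot error by ratios of variances to squared distances, and \citet{HS25} adapt this approach to imbalanced classes. These works use labels or known moments. We know of no earlier efficient clustering algorithm whose error is within a constant factor of the worst-case Bayes error for general $K$.

\paragraph{Convex Relaxations}
Our relaxation is a third-order analogue of the co-membership matrix of \citet{PW07}, in the spirit of the moment relaxations of \citet{HL18} and \citet{KSS18}. For rounding, we adapt the greedy ball selection of \citet{CKMN01} and the rejection sampling of \citet{KT02}.

\section{Preliminaries}\label{sec:prelim}
We write $[n]=\{1,\dots,n\}$ and $u^{\otimes2}=uu^\top$. For matrices, $\|\cdot\|$ is the spectral norm. The input consists of rational points $x_1,\dots,x_n\in\R^d$ with hidden labels $y_i\in\{0\}\cup[K]$. Let $T_k=\{i:y_i=k\}$ and $n_k=|T_k|$. The points of $T_0$ are arbitrary outliers, and $\eta=n_0/n$. Each class $k\in[K]$ is nonempty, has weight $w_k=n_k/n$, and satisfies
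\begin{align}\label{eq:spread}
\sum_{i\in T_k}(x_i-\mu_k)^{\otimes2}\preceq n_k\sigma_k^2 I .
\end{align}

To evaluate a partition $\cC$ of $[n]$, we give each part a label in $[K]$ or leave it unlabeled. A point is an error unless its part carries its label. The \emph{clustering error} $\err(\cC)$ is the smallest fraction of errors when each label is used at most once. The \emph{impurity} $\imp(\cC)\le\err(\cC)$ is the smallest fraction when labels may be repeated.

\begin{definition}[Worst-case Bayes error]\label{def:bayes}
Let
\begin{align}
\eb=\eb(w,\mu,\sigma)\equiv\sup_{D_1,\dots,D_K}\ \min_{h:\R^d\to[K]}\ \sum_{k=1}^K w_k\Pr_{x\sim D_k}[h(x)\ne k],
\end{align}
where $D_k$ ranges over finitely supported distributions with mean $\mu_k$ and covariance at most $\sigma_k^2I$.
\end{definition}

\section{Main analysis}
Section~\ref{sec:alg} defines the relaxation and the algorithm. Section~\ref{sec:opt} shows that the algorithm is optimal up to a constant factor, and Section~\ref{sec:ref} treats unrestricted sizes and spreads. Section~\ref{sec:disc} compares these results with pairwise separation. The proofs of the propositions are in Appendix~\ref{app:proof}.

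\subsection{Preliminaries: Triple Systems and Schedules}\label{sec:alg}
Let $Z=(Z_{ijl})_{i,j,l\in[n]}$ be a nonnegative array that is invariant under permutations of its indices. We regard $Z_{ijl}$ as the weight with which three points are grouped together. Put $P_{ij}=\sum_lZ_{ijl}$ and $p_i=\sum_jP_{ij}$.

\begin{definition}[Triple system]
For a size $m$, a variance $v\ge0$ and a set $F\subseteq[n]$, we call $Z\neq0$ an $(m,v,F)$-system if, for all $i,j\in[n]$,
\begin{align}
Z_i\equiv(Z_{ijl})_{j,l\in[n]}&\succeq0,\label{eq:psd}\\
P_{ij}&\le p_i/m,\label{eq:size}\\
\textstyle\sum_{l\in F}Z_{ijl}&\ge P_{ij}/2,\label{eq:fresh}\\
\textstyle\sum_{j,l}Z_{ijl}\,(x_j-x_l)^{\otimes2}&\preceq v\,p_i I.\label{eq:var}
\end{align}
\end{definition}
After normalizing $\sum Z_{ijl}=1$, finding a system is a semidefinite program of polynomial size. Appendix~\ref{app:precision} shows that approximate solutions suffice.

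For nonempty $T\subseteq[n]$, let $V(T)=\big\||T|^{-2}\sum_{j,l\in T}(x_j-x_l)^{\otimes2}\big\|$. Direct substitution gives
\begin{align}\label{eq:block}
|T|\ge m,\quad |T\cap F|\ge|T|/2,\quad V(T)\le v\quad\Longrightarrow\quad \mathbf 1_{T\times T\times T}\text{ is an }(m,v,F)\text{-system}.
\end{align}
Since $V(T)$ is twice the norm of the covariance of $T$, Eq.\,(\ref{eq:spread}) implies
\begin{align}\label{eq:subset}
V(T)\le 2n_k\sigma_k^2/|T|\qquad\text{for nonempty }T\subseteq T_k .
\end{align}

A \emph{schedule} is a sequence of steps $(m,v)$ in which $m$ is non-increasing and $v$ is non-decreasing. A step \emph{fits} class $k$ if $m=n_k$ and $V(T_k)\le v\le4\sigma_k^2$. We can write down a schedule with a fitting step for every class in two settings.
\begin{itemize}
\item[(a)] \emph{The classes have a known common size $m$ and unknown spreads.} Let $\Delta_-$ and $\Delta_+$ be the smallest nonzero and the largest distance between input points. Let $\cV$ consist of $0$ and the powers of two in $[\Delta_-^2/n^2,\,2\Delta_+^2]$, with $\cV=\{0\}$ if all points coincide. For every nonempty $T$, some $v\in\cV$ satisfies $V(T)\le v\le2V(T)$. We use the steps $(m,v)$ for $v\in\cV$.
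\item[(b)] \emph{The sizes are unknown, and $\sigma_k=\sigma(n_k)$ for a known non-increasing function $\sigma$.} We use the steps $(m,2\sigma(m)^2)$ for $m=n,\dots,1$. The variances may be rounded up by a factor of at most two. This setting includes $\sigma(m)=Sm^{-\gamma}$ for every $\gamma\ge0$, the scaling behind MLA.
\end{itemize}

Algorithm~\ref{alg:main} runs through the schedule and keeps a load $c_i\in[0,1]$ for each point. We call one iteration of the loop at line 3 a \emph{round}. By Eq.\,(\ref{eq:fresh}), $\sum_{i\in F}p_i>0$, so every round removes a point from $F$. There are therefore at most $n$ rounds.

\begin{algorithm}[t]
\caption{Clustering with triple systems}\label{alg:main}
\begin{algorithmic}[1]
\State $c\gets0\in\R^n$,\quad $Q\gets0\in\R^{n\times n}$,\quad $F\gets[n]$
\ForAll{steps $(m,v)$ of the schedule, in order}
  \While{an $(m,v,F)$-system $Z$ exists}
    \State scale $Z$ by the largest factor such that $c_i+p_i\le1$ for all $i\in F$
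    \State $c_i\gets c_i+p_i$ and $Q_{ij}\gets Q_{ij}+P_{ij}$ for all $i\in F$ and $j\in[n]$
    \State $F\gets\{i:c_i<1\}$
  \EndWhile
\EndFor
\State $R\gets[n]$
\While{$R\neq\emptyset$}
  \State choose $j\in R$ maximizing $|\{i\in R:\|Q_i-Q_j\|_1\le2/5\}|$ \Comment{$Q_i$ is row $i$ of $Q$}
  \State output the part $\{i\in R:\|Q_i-Q_j\|_1\le4/5\}$ and remove it from $R$
\EndWhile
\end{algorithmic}
\end{algorithm}

\subsection{Optimal Clustering from the Perspective of Classification}\label{sec:opt}
The following proposition is our main result.

\begin{proposition}\label{prop:main}
Suppose that Eq.\,(\ref{eq:spread}) holds and that the schedule has a fitting step for every class, as in settings (a) and (b). Algorithm~\ref{alg:main} runs in time polynomial in the lengths of the input and the schedule. Its output satisfies
\begin{align}
\err(\cC)\le C\,(\eb+\eta),
\end{align}
where $C$ is an absolute constant. If $K$ is given, we can also ensure $|\cC|\le K$.
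\end{proposition}

The algorithm never computes a classifier. Classifiers enter the proof through the synthetic point
\begin{align}
z=x_i+(x_j-x_l)=x_j+(x_i-x_l),
\end{align}
where $(i,j,l)$ is drawn from a triple system. By Eq.\,(\ref{eq:var}), the first expression shows that $z$ looks like a sample of class $y_i$ with a somewhat larger spread. The second shows the same for class $y_j$. A classifier based on spread bounds must then usually return both $y_i$ and $y_j$ at $z$, so the two labels usually agree. This argument does not sum over pairs of classes, and hence no factor of $K$ appears.

The argument protects class $k$ only while $v=\cO(\sigma_k^2)$. Points left over after that time may mix with wider classes and create further leftovers. Eqs.\,(\ref{eq:psd})--(\ref{eq:fresh}) prevent this effect from accumulating along the schedule.

Next, consider $n$ independent samples from a mixture whose components have weights $w_k$, means $\mu_k$ and covariances at most $\sigma_k^2I$. Here $\eb$ refers to these population parameters, and errors are measured against the component labels.

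\begin{proposition}\label{prop:mix}
Let $0<\delta\le1/4$.
\begin{itemize}
\item[(i)] Suppose that $w_k=1/K$ for all $k$ with $K$ known, or that $\sigma_k=Sw_k^{-\gamma}$ for all $k$ with $S$ and $\gamma\in[0,1]$ known. If $n\ge C d\,\delta^{-2}w_{\min}^{-1}\log(dK/\delta)$ for a large absolute constant $C$, a polynomial-time algorithm achieves $\E\,\err(\cC)=\cO(\eb+\delta)$.
\item[(ii)] For every $(w,\mu,\sigma)$, there is a mixture with these parameters on which every algorithm that outputs at most $M$ parts has
\[
\E\,\err(\cC)\ \ge\ \E\,\imp(\cC)\ \ge\ \eb-\delta-\sqrt{M\log K/(2n)} .
\]
This holds even if the algorithm knows the mixture and has unlimited time.
\end{itemize}
\end{proposition}

In the settings of (i), the large-sample minimax error is thus $\Theta(\eb)$ for every arrangement of the means. Removing the labels and requiring polynomial time together cost only a constant factor.

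\subsection{The Same Relaxation Refines Classes of Arbitrary Sizes and Spreads}\label{sec:ref}
The monotonicity in setting (b) cannot simply be dropped, as an example of \citet{DKLP25} shows. Put four equal point masses at $0$, $1$, $L$ and $L+1$. Merging either nearby pair gives three classes with weights $(1/2,1/4,1/4)$ and spreads $(1/2,0,0)$. Both choices have $\eb\to0$ as $L\to\infty$ by Proposition~\ref{prop:pair} below, yet no partition has small clustering error for both. Small impurity remains achievable.

\begin{proposition}\label{prop:ref}
Suppose that Eq.\,(\ref{eq:spread}) holds, with arbitrary unknown sizes and spreads. Given $K$ and $0<\delta\le1/2$, a randomized polynomial-time algorithm outputs a partition with $\cO(K\delta^{-1}\log(1/\delta))$ parts and
\begin{align}
\E\,\imp(\cC)=\cO\big(\eb\log(1/\delta)+\delta+\eta\big).
\end{align}
\end{proposition}

\subsection{Discussion: Comparison with Pairwise Separation}\label{sec:disc}
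Any classifier with a worst-case guarantee bounds $\eb$ from above. The Euclidean version of the 1-vs-1 classifier of \citet{HS25} gives the following elementary bound.

\begin{proposition}\label{prop:pair}
If the means are distinct, then
\begin{align}\label{eq:pair}
\eb\le\sum_kw_k\sum_{k'\ne k}\frac{(\sigma_k+\sigma_{k'})^2}{\|\mu_k-\mu_{k'}\|^2}.
\end{align}
\end{proposition}

Eq.\,(\ref{eq:sep}) therefore implies $\eb\le c^{-2}$. Setting (a) covers the separation that \citet{DKLP25} require for uniform mixtures, and setting (b) with $\gamma=1/2$ covers the spectral-norm separation of \citet{AS12}. In both cases, Eq.\,(\ref{eq:pair}) shows that separation is needed only on average over pairs.

For arbitrary sizes and individual spreads satisfying Eq.\,(\ref{eq:sep}), take $\delta=c^{-2}$ in Proposition~\ref{prop:ref}. Without outliers, this gives $\cO(Kc^2\log c)$ parts with expected impurity $\cO(c^{-2}\log c)$. The separation $\sqrt K$ thus suffices where the earlier refinement result needs $w_{\min}^{-1/2}$.

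Under their stronger assumptions, the earlier results have some properties that ours lack. They bound the error of each class, whereas we bound the total error. \citet{AS12} take $K$ as input rather than $S$. \citet{DKLP25} tolerate weights within ten percent of uniform, and the parts of their refinement are large and separated.

\section{Examples}\label{sec:ex}
We illustrate the results with uniform weights and $\sigma_k=1$. Let $e_1,\dots,e_K$ be the standard basis of $\R^K$.

\paragraph{A Simplex}
Let $\mu_k=\rho e_k$ with $0<\rho\le\sqrt K$. Let $D_k$ be the law of $\mu_k\pm\mu_j$, with a uniform sign and a uniform $j\in[K]$. Its covariance is at most $I$. For $j\neq k$, the point $\mu_k+\mu_j$ is equally likely under classes $k$ and $j$, so $\eb\ge(K-1)/(4K)$. Separation of order $\sqrt K$ is necessary for this arrangement.

\paragraph{A Simplex over a Grid}
Let $K=L^3$, let $g_1,\dots,g_K$ enumerate $[L]^3$, and put
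\[
\mu_k=(c\,g_k,\ 2cL\,e_k)\in\R^3\times\R^K .
\]
All squared distances lie in $[8c^2L^2,11c^2L^2]$, so the distances have order $cK^{1/3}$. For fixed $c$ and large $K$, every pair violates Eq.\,(\ref{eq:sep}), and the right-hand side of Eq.\,(\ref{eq:pair}) diverges.

Knowing the means does not rescue nearest-mean assignment here. Let $x=\mu_k\pm(0,\sqrt K e_j)$, with a uniform sign and a uniform $j$. For the positive sign, $j\ne k$ and $L\ge8c^2$, we have
\[
\|x-\mu_j\|^2-\|x-\mu_k\|^2\le11c^2L^2-4cL\sqrt K<0 .
\]
Assignment to the nearest true mean therefore errs with probability at least $(K-1)/(2K)$.

However, rounding the first three coordinates to the grid gives $\eb\le12/c^2$ by Chebyshev's inequality. By Proposition~\ref{prop:mix}, our algorithm has error $\cO(c^{-2}+\delta)$ on every mixture with these parameters, for every $K$.

\section{Conclusion}
We showed that spread bounds strong enough for classification are also strong enough for efficient clustering. For equal sizes, and for spreads given by a known non-increasing function of size, one algorithm attains the worst-case Bayes error up to an absolute constant for every arrangement of the means. For unrestricted sizes and spreads, the same relaxation gives a refinement.

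We did not optimize the constant, which is large, and the relaxation has $n^3$ variables. A practical algorithm with the same guarantee remains to be found. It is also open whether Proposition~\ref{prop:ref} holds with $\cO(K)$ parts and without the logarithmic factor when $\delta$ is comparable to $\eb$ and the sizes are within a constant factor of each other.

\appendix

\section{Proof}\label{app:proof}
Appendix~\ref{app:transfer} proves two lemmas that connect triple systems to the Bayes error. The remaining subsections prove the propositions in order.

\subsection{From Classification to Triple Systems}\label{app:transfer}

\begin{lemma}\label{lem:bayes}
Let $a>0$. For each $k$, let $\nu_k$ be a finitely supported nonnegative measure with mass $|\nu_k|\le an_k$ and $\int(x-\mu_k)^{\otimes2}d\nu_k\preceq an_k\sigma_k^2I$. Then some $h:\R^d\to[K]$ satisfies $\sum_k\nu_k\{h\ne k\}\le2a\,\eb n$.
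\end{lemma}
\begin{proof}
Let $\nu_k'$ be the reflection of $\nu_k$ through $\mu_k$. Form $D_k$ from $(\nu_k+\nu_k')/(2an_k)$ by placing the missing probability at $\mu_k$. Then $D_k$ has mean $\mu_k$ and covariance at most $\sigma_k^2I$, and $\nu_k\le2an_kD_k$. Take the minimizing $h$ for $D_1,\dots,D_K$ in Definition~\ref{def:bayes}.
\end{proof}

In round $t$, let $(m_t,v_t)$ be the current step, $F_t$ the set $F$ at the start of the round, and $Z^t,P^t,p^t$ the arrays after scaling. Let $\M$ be the measure that gives $(t,i,j,l)$ the mass $Z^t_{ijl}$. It is invariant under permutations of $i,j,l$.

For the analysis, we declare each class \emph{open} during some initial segment of the rounds, to be specified in each proof. Let $A_t$ be the set of points in $F_t$ whose class is open, and let $L_t=F_t\setminus A_t$. Outliers never belong to $A_t$. We omit the subscript $t$ inside $\M[\cdot]$. Define
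\begin{align}
a_i\equiv\sum_{t:\,i\in A_t}p_i^t\in[0,1],\qquad U\equiv\sum_{i=1}^n(1-a_i).
\end{align}
Thus $a_i$ is the load of $i$ when its class closes. Since loads never exceed one,
\begin{align}\label{eq:late}
\M[i\in L]\le U .
\end{align}
We say that the run has \emph{budget} $b$ if
\begin{align}\label{eq:budget}
\sum_t v_t\sum_{i\in A_t\cap T_k}p_i^t\le b\,n_k\sigma_k^2\qquad\text{for all }k\in[K].
\end{align}

\begin{lemma}\label{lem:three}
If the run has budget $b$, then $\M[\,i,j\in A,\ y_i\ne y_j\,]\le4(1+b)\,\eb n$.
\end{lemma}
\begin{proof}
Restrict $\M$ to the event $i\in A\cap T_k$, and let $\nu_k$ be its image under $z=x_i+x_j-x_l$. Then $|\nu_k|=\sum_{i\in T_k}a_i\le n_k$. Write $z-\mu_k=(x_i-\mu_k)+(x_j-x_l)$. The restricted measure is symmetric in $j$ and $l$, so the cross terms vanish. Eqs.\,(\ref{eq:spread}), (\ref{eq:var}) and (\ref{eq:budget}) give
\[
\int(z-\mu_k)^{\otimes2}d\nu_k
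=\sum_{i\in T_k}a_i(x_i-\mu_k)^{\otimes2}+\sum_t\sum_{i\in A_t\cap T_k}\sum_{j,l}Z^t_{ijl}(x_j-x_l)^{\otimes2}
\preceq(1+b)n_k\sigma_k^2I .
\]
By Lemma~\ref{lem:bayes}, some $h$ satisfies $\M[i\in A,\ h(z)\ne y_i]\le2(1+b)\eb n$. Exchanging $i$ and $j$ preserves both $\M$ and $z$, so $\M[j\in A,\ h(z)\ne y_j]$ obeys the same bound. If $i,j\in A$ and $y_i\ne y_j$, at least one of these two events occurs.
\end{proof}

\subsection{Optimal Clustering}\label{app:main}
Fix a fitting step for each class, and declare the class open until that step ends. While class $k$ is open, monotonicity of the schedule gives
\begin{align}\label{eq:open}
m_t\ge n_k,\qquad v_t\le4\sigma_k^2 .
\end{align}
In particular, the run has budget $4$. Let $\bar a_k=n_k^{-1}\sum_{i\in T_k}a_i$. By Eqs.\,(\ref{eq:size}) and (\ref{eq:open}), every $l\in[n]$ satisfies
\begin{align}\label{eq:q}
q_{kl}\equiv\sum_t\sum_{i\in A_t\cap T_k}P^t_{il}\ \le\ \bar a_k\ \le\ 1 .
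\end{align}
We define
\[
X_k\equiv\sum_{l\notin T_k}q_{kl},\qquad X\equiv\sum_kX_k=\M[\,i\in A,\ y_l\ne y_i\,],\qquad B\equiv42\,\eb n+n_0 .
\]
The next three lemmas will show that $X=\cO(B)$.

\begin{lemma}\label{lem:two}
$\M[\,i,j\in A,\ y_l\ne y_i\,]\le B$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:three}, the part with $y_i\ne y_j$ has mass at most $20\eb n$. It remains to treat $y_i=y_j\ne y_l$.

Restrict $\M$ to the event $i,j\in A\cap T_k$, and let $\omega_k$ be its image under $x_l$. Then $|\omega_k|\le n_k$. We use
\[
(x_l-\mu_k)^{\otimes2}\preceq2(x_l-x_j)^{\otimes2}+2(x_j-\mu_k)^{\otimes2}.
\]
After dropping the condition on $j$, the first term integrates to at most $8n_k\sigma_k^2I$ by Eqs.\,(\ref{eq:var}) and (\ref{eq:budget}). After dropping the condition on $i$, the second integrates to at most $2n_k\sigma_k^2I$ by Eq.\,(\ref{eq:spread}).

Let $\nu_k$ be $\omega_k$ plus a unit mass at $x_l$ for each $l\in T_k$. Lemma~\ref{lem:bayes} with $a=11$ gives an $h$ such that
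\begin{align}\label{eq:h}
\sum_k\omega_k\{h\ne k\}+|\{l\notin T_0:h(x_l)\ne y_l\}|\le22\,\eb n .
\end{align}
Consider the triples with $i,j\in A$ and $y_i=y_j\ne y_l$. Those with $h(x_l)\ne y_i$ are counted by the first term of Eq.\,(\ref{eq:h}). In the others, $h(x_l)=y_i\neq y_l$, so $l$ is an outlier or is counted by the second term. For each such $l$, these triples have mass at most $q_{h(x_l),l}\le1$. The total is therefore at most $22\eb n+n_0$.
\end{proof}

\begin{lemma}\label{lem:leak}
$X\le2B+2\sqrt{UB}$.
\end{lemma}
\begin{proof}
We split the event $\{i\in A,\ y_l\ne y_i\}$ according to the index $j$. The part with $j\in A$ has mass at most $B$ by Lemma~\ref{lem:two}. The part with $j\notin F$ has mass at most $X/2$, by Eq.\,(\ref{eq:fresh}) applied to each pair $(i,l)$ in each round.

The part with $j\in L$ has mass at most $\M[i\in A,\ j\in L]$. We apply the Cauchy--Schwarz inequality first to the positive semidefinite matrix $Z_j^t$ and then to the sum:
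\begin{align*}
\M[i\in A,\ j\in L]&=\sum_t\sum_{j\in L_t}\mathbf 1^\top Z^t_j\mathbf 1_{A_t}
\le\sum_t\sum_{j\in L_t}\sqrt{p_j^t}\,\sqrt{\mathbf 1_{A_t}^\top Z^t_j\mathbf 1_{A_t}}\\
&\le\sqrt{\M[j\in L]\ \M[j\in L,\ i,l\in A]} .
\end{align*}
The first factor is at most $U$ by Eq.\,(\ref{eq:late}). A point of $L_t$ and a point of $A_t$ never share a label, so the second factor is at most $B$ by symmetry and Lemma~\ref{lem:two}. Hence $X\le B+X/2+\sqrt{UB}$.
\end{proof}

\begin{lemma}\label{lem:left}
For every class, $n_k(1-\bar a_k)\le2X_k$. Consequently, $U\le2X+n_0$.
\end{lemma}
\begin{proof}
When the fitting step of class $k$ ends, no system exists. Eq.\,(\ref{eq:block}) with $T=T_k$ then shows that more than half of $T_k$ lies outside $F$. Thus $a_l=1$ for more than $n_k/2$ points $l\in T_k$.

We claim that $a_l\ge q_{kl}$ for all $l\in T_k$. If $a_l=1$, this follows from Eq.\,(\ref{eq:q}). Otherwise, $l\in A_t$ in every round in which class $k$ is open, and the claim follows from $p_l^t=\sum_iP^t_{il}$.

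Since $\sum_{l\in[n]}q_{kl}=\sum_{l\in T_k}a_l$, we obtain
\[
X_k=\sum_{l\in T_k}(a_l-q_{kl})\ \ge\sum_{l\in T_k:\,a_l=1}(1-\bar a_k)\ \ge\ \frac{n_k}{2}(1-\bar a_k).
\]
Finally, $U=n_0+\sum_kn_k(1-\bar a_k)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
We have $2\sqrt{UB}\le U/4+4B$ and $n_0\le B$. Lemmas~\ref{lem:leak} and~\ref{lem:left} therefore give $X\le X/2+25B/4$, so $X\le25B/2$.

Let $u_k=\mathbf 1_{T_k}/n_k$. For $i\in T_k$, define $Q'_{il}=\sum_{t:\,i\in A_t}P^t_{il}$ if $l\in T_k$, and $Q'_{il}=0$ otherwise. Entrywise, $Q_i'\le Q_i$, and $Q_i'\le u_k$ by Eqs.\,(\ref{eq:size}) and (\ref{eq:open}). Both $Q_i$ and $u_k$ have mass at most one, so $\|Q_i-u_k\|_1\le2(1-\|Q_i'\|_1)$. By Lemma~\ref{lem:left},
\begin{align}\label{eq:rows}
\sum_{i\in T_k}\|Q_i-u_k\|_1\le2\big(n_k-n_k\bar a_k+X_k\big)\le6X_k .
\end{align}
Let $G_k=\{i\in T_k:\|Q_i-u_k\|_1<1/5\}$, and call a point \emph{bad} if it lies in no $G_k$. By Eq.\,(\ref{eq:rows}), at most $30X+n_0\le376B$ points are bad.

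Rows in the same $G_k$ are less than $2/5$ apart, and rows in different $G_k$ are more than $8/5$ apart. Each output part therefore meets at most one $G_k$. For a nonempty $G_k$, consider the first part that meets it. All of $G_k$ is still in $R$ when this part is chosen. There are two cases.
\begin{itemize}
\item The inner ball of radius $2/5$ meets $G_k$. Then the part contains $G_k$, and we label it $k$.
\item The inner ball misses $G_k$. Then it consists of bad points, and by the greedy choice it has at least $|G_k|$ of them.
\end{itemize}
Different classes give different parts. The errors are thus at most twice as many as the bad points, and $n\cdot\err(\cC)\le752B=\cO(\eb n+n_0)$.

If $K$ is given, keep the $K$ largest parts and add the other points to any of them. Each labeled part that is lost is no larger than a distinct unlabeled part that is kept. All points of the latter were already errors, so the error at most doubles.
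\end{proof}

\subsection{Mixture Distributions}
\begin{proof}[Proof of Proposition~\ref{prop:mix}]
(i) Call a sample of class $k$ \emph{regular} if $\|x-\mu_k\|^2\le d\sigma_k^2/\delta$. By Markov's inequality, this has conditional probability at least $1-\delta$. By Chernoff's bound, class $k$ has at least $n_k'\equiv\lceil(1-2\delta)nw_k\rceil$ regular samples, except with probability $\exp(-\delta^2nw_k/2)$.

We use the matrix Chernoff bound \citep[Theorem 1.1]{T12}. It states that if independent positive semidefinite $d\times d$ matrices $Y_i$ satisfy $\|Y_i\|\le r$ and $\|\sum_i\E Y_i\|\le\lambda$, then $\Pr[\|\sum_iY_i\|>2\lambda]\le d(e/4)^{\lambda/r}$. Hence the regular samples of class $k$ satisfy $\sum(x_i-\mu_k)^{\otimes2}\preceq2nw_k\sigma_k^2I$, except with probability $d(e/4)^{\delta nw_k/d}$. This is trivial if $\sigma_k=0$. For the stated $n$, all these events hold with probability at least $1-\delta$, and $w_k/2\le n_k'/n\le w_k$.

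Keep exactly $n_k'$ regular samples of each class and regard the rest as outliers, so that $\eta\le2\delta$. Eq.\,(\ref{eq:spread}) then holds with any spreads $\sigma'_k\ge2\sigma_k$. For uniform weights, we use setting (a) with $\sigma_k'=2\sigma_k$. For the power law, we use setting (b) with $\sigma(m)=2S(m/n)^{-\gamma}$, for which $\sigma_k'=\sigma(n_k')\in[2\sigma_k,4\sigma_k]$.

If $D_k$ has mean $\mu_k$ and covariance at most $16\sigma_k^2I$, then mixing $D_k/16$ with a mass of $15/16$ at $\mu_k$ gives covariance at most $\sigma_k^2I$. Therefore $\eb(n'/n,\mu,\sigma')\le16\,\eb(w,\mu,\sigma)$, and Proposition~\ref{prop:main} proves (i).

(ii) Choose $D_1,\dots,D_K$ with Bayes error at least $\eb-\delta$. Condition on the sample points and on the randomness of the algorithm. The partition is then fixed, and the labels are independent. For each of the at most $K^M$ ways to label all parts, the error is an average of $n$ independent indicators. Its conditional mean is at least
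\[
\beta\equiv\frac1n\sum_i\Big(1-\max_k\Pr[y_i=k\mid x_i]\Big).
\]
By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables, the smallest of these errors has conditional expectation at least $\beta-\sqrt{M\log K/(2n)}$. Since $\E\beta$ is the Bayes error, (ii) follows.
\end{proof}

\subsection{Arbitrary Sizes and Spreads}
\begin{proof}[Proof of Proposition~\ref{prop:ref}]
Run lines 1--8 of Algorithm~\ref{alg:main} with $m=\lceil\delta n/K\rceil$ and the steps $(m,v)$ for $v\in\cV$. Declare class $k$ open in round $t$ if $|F_t\cap T_k|\ge\max(m,\delta n_k)$.

By Eq.\,(\ref{eq:block}), fewer than $m$ points remain in $F$ after the last step. Thus, when class $k$ closes, at most $\max(m-1,\delta n_k)$ of its points have load below one. Summing over the classes gives
\begin{align}\label{eq:U}
U\le2\delta n+n_0 .
\end{align}

Next, we bound the budget. Suppose that class $k$ is open in round $t$, and put $T=F_t\cap T_k$. Some $v\in\cV$ satisfies $V(T)\le v\le2V(T)$. The step $(m,v)$ cannot have ended earlier, because $T\subseteq F$ at all earlier times and Eq.\,(\ref{eq:block}) applies. By Eq.\,(\ref{eq:subset}),
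\begin{align}\label{eq:vt}
v_t\le2V(T)\le4n_k\sigma_k^2/|T| .
\end{align}
Let $r_t=\sum_{i\in T_k}(1-c_i)$ at the start of round $t$, and let $r_{t+1}$ be its value at the end. Then $|T|\ge\max(r_t,\delta n_k)$ and $\sum_{i\in T}p_i^t=r_t-r_{t+1}$. The left-hand side of Eq.\,(\ref{eq:budget}) is therefore at most
\[
4n_k\sigma_k^2\sum_t\frac{r_t-r_{t+1}}{\max(r_t,\delta n_k)}\le4n_k\sigma_k^2\int_0^{n_k}\frac{dr}{\max(r,\delta n_k)}=4\big(1+\log(1/\delta)\big)n_k\sigma_k^2 .
\]
Hence the run has budget $b=4+4\log(1/\delta)$.

Define $W_{ij}=\sum_{t:\,i,j\in F_t}P^t_{ij}$, which the algorithm can compute. Eq.\,(\ref{eq:size}) gives $W_{ij}\le1/m$, and Eq.\,(\ref{eq:fresh}) gives $\sum_jW_{ij}\ge a_i/2$. By Lemma~\ref{lem:three} and Eq.\,(\ref{eq:late}),
\begin{align}\label{eq:W}
\sum_{i,j:\,y_i\ne y_j}W_{ij}\le4(1+b)\eb n+2U .
\end{align}

Draw $M=\lceil4(n/m)\log(1/\delta)\rceil$ pivots independently and uniformly from $[n]$. Point $i$ accepts a pivot $j$ with probability $mW_{ij}$ and joins the first pivot that it accepts. Points that accept none form one more part. This gives $\cO(K\delta^{-1}\log(1/\delta))$ parts. For the analysis, label each part with the class of its pivot, if there is one.

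At most $2U$ points have $a_i<1/2$, and these include all outliers. Any other point $i$ has $\sum_jW_{ij}\ge1/4$. It accepts no pivot with probability at most $\exp(-Mm/(4n))\le\delta$, and it joins $j$ with probability at most $4W_{ij}$. By Eq.\,(\ref{eq:W}), the expected number of errors is at most
\[
2U+\delta n+16(1+b)\eb n+8U .
\]
Substituting Eq.\,(\ref{eq:U}) completes the proof.
\end{proof}

\subsection{Pairwise Boundaries}
\begin{proof}[Proof of Proposition~\ref{prop:pair}]
Since $\eb$ is non-decreasing in the spreads, we may assume that they are positive and pass to the limit. Separate classes $k$ and $k'$ by the hyperplane that is orthogonal to the segment $[\mu_k,\mu_{k'}]$ and divides it in the ratio $\sigma_k:\sigma_{k'}$. Its distance from $\mu_k$ is $\sigma_k\|\mu_k-\mu_{k'}\|/(\sigma_k+\sigma_{k'})$. By Chebyshev's inequality, a sample from $D_k$ reaches or crosses it with probability at most $(\sigma_k+\sigma_{k'})^2/\|\mu_k-\mu_{k'}\|^2$. Let $h$ return the class that strictly wins all its comparisons, and any class if there is none. A union bound gives Eq.\,(\ref{eq:pair}).
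\end{proof}

\section{Discussion: Numerical Precision}\label{app:precision}
Appendix~\ref{app:proof} treats the semidefinite programs as solved exactly. We now remove this assumption.

Nonnegativity, symmetry, $\sum Z_{ijl}=1$, and Eqs.\,(\ref{eq:size}) and (\ref{eq:fresh}) define a rational polytope. When $v=0$, Eq.\,(\ref{eq:var}) forces certain entries to vanish, and we include these equations in the polytope. The largest violation of the remaining constraints is a convex function of $Z$. The ellipsoid method minimizes it over the polytope to accuracy $\xi$ in time polynomial in the input length and $\log(1/\xi)$ \citep{GLS88}. We thus either conclude correctly that no system exists, or find a point of the polytope with
\[
Z_i\succeq-\xi I,\qquad \sum_{j,l}Z_{ijl}(x_j-x_l)^{\otimes2}\preceq v(p_i+\xi)I\qquad\text{for all }i.
\]
The algorithm uses this point as its system.

The scaling factors $s_t$ solve a triangular linear system, so they have polynomial bit length. Round $t$ raises the total load by at least $s_t/2$, so $\sum_ts_t\le2n$. Only two steps of the analysis change.
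\begin{itemize}
\item While class $k$ is open, $v_t\le4n\sigma_k^2$ by Eq.\,(\ref{eq:open}) or (\ref{eq:vt}). The tolerance in Eq.\,(\ref{eq:var}) therefore adds at most $8n^2\xi$ to $b$ in Lemmas~\ref{lem:three} and~\ref{lem:two}.
\item In Lemma~\ref{lem:leak}, we apply the Cauchy--Schwarz inequality to $Z_j^t+s_t\xi I$. This adds at most $2n^3\xi$ to each of the two factors.
\end{itemize}
Take $\xi$ to be a sufficiently small constant times $n^{-3}$. The first change affects only the constants. The second is relevant only to Proposition~\ref{prop:main}, where it adds less than $1/2$ to the bound on the number of errors. That number is an integer, so doubling $C$ absorbs the addition.

\end{document}
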